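\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\noindent{\large\bf Sharp Limits of Inference for Conditional Hazards in a Deep ReLU Network Class}

\vspace{.2in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
We study right-censored data whose log conditional hazard is a bounded ReLU network with parameters in $[-1,1]$, the class fitted by Su et al.\ (2024). The width $W$ and depth $L$ are arbitrary above an absolute constant, the covariate density is bounded above and below, and the censoring hazard is bounded. Let $H\asymp W^2L(\log n+L\log W)$ be the complexity in their error bound, and put $\delta=\min(H/n,1)$. The minimax squared estimation error has order $\delta$, and so does the squared separation needed to test a unit hazard or the nonparametric Cox model. A bounded estimator that has their functional asymptotic normality for all sufficiently smooth weights, uniformly over the class, exists if and only if $H=o(\sqrt n)$. For two samples, the smallest detectable constant log hazard ratio has order $n^{-1/2}$ if the covariate and censoring laws are shared, and $n^{-1/2}+\delta$ if both may differ. In a randomized trial with arm-specific censoring it has order
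$n^{-1/2}+\min\{\delta/\log(e+n\delta^2),\,n^{-1/3}\}$.
All rates are exact up to constants.

\section{Introduction}

Patients in a clinical trial may leave follow-up for reasons that depend on both their prognosis and their treatment. Randomization makes the arms comparable at entry, but such censoring makes the risk sets drift apart. The log-rank test can then lose its level (DiRienzo and Lagakos, 2001). The usual remedies require a model for the censoring time (Robins and Finkelstein, 2000) or for the conditional hazard of the event, and one would like that model to be as flexible as possible.

Deep neural networks (DNNs) supply such models. Inference based on them has been developed for the partially linear Cox model (Zhong et al., 2022), for nonproportional hazards (Ben Arie and Gorfine, 2025) and for relative risks (Ghosal et al., 2026). Su et al.\ (2024) fit the entire log conditional hazard by a network. Their error bound has a stochastic term $H/n$, where $H$ measures the size of the network. They base one-sample, two-sample and goodness-of-fit tests on a functional normality theorem whose conditions imply $H=o(\sqrt n)$. Their two-sample power calculation also assumes, as a simplification, that covariates and censoring times have the same law in both samples. We ask how far these restrictions can be relaxed by any procedure, in the case where the network model is correct.

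The closest earlier results are of two kinds. The first concerns the size of network classes. Ou and B\"olcskei (2024) determined the metric entropy of fully connected networks with bounded weights; see also Deng et al.\ (2026). Entropy does not decide how hard inference is. In an $H$-dimensional Gaussian linear model, for instance, the squared testing radius is only $\sqrt H/n$ (Baraud, 2002). The second kind concerns barriers to root-$n$ inference, known for sparse regression from Cai and Guo (2017). For partial linear models with black-box learners, Gu et al.\ (2026) and Hu and Simchi-Levi (2026) obtained sharp rates involving the square of a learner's stochastic error. Their lower bounds use a least favorable class of the given complexity, such as a sparse linear class or a class of code functions. They do not show that a prescribed network class is that hard, and they do not treat censoring.

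Our contributions are threefold. They hold for every architecture whose width and depth exceed an absolute constant, under the boundedness conditions of Section 3. First, the stochastic term of Su et al.\ is the minimax risk over their network class, logarithms included, and testing a unit hazard or the Cox model is as hard as estimation. Second, $H=o(\sqrt n)$ is necessary and sufficient for some bounded estimator to be functionally normal, for smooth weights, uniformly over the class. Third, and mainly, we find the two-sample detection boundary for log hazard ratios $\theta t^\gamma$ under three sampling designs. The assumption of a common censoring law turns out to be essential. Without it, even in a randomized trial, effects of order $n^{-1/2}$ are detectable only if $H=O(\sqrt n)$. For a constant hazard ratio and $\sqrt n\le H\le n^{2/3}$, randomization improves the boundary by exactly the factor $\log(e+H^2/n)$. This factor is attained by a sequential weighting scheme whose analysis rests on Hardy's inequality.

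Section 2 describes the networks and the estimator. Section 3 gives the minimax error bound, and Section 4 treats functional normality and the three testing problems. Section 5 discusses the scope of the results. All proofs are in the supplementary materials that follow it.

\section{Methodology}
\subsection{Deep Neural Networks}

Fix $p\ge1$ and $B>1$. Let $\G$ be the class of functions $g$ on $[0,1]^{p+1}$ with $\|g\|_\infty\le B$ that are computed by a ReLU network with $L$ hidden layers, widths
$$(p_0,\ldots,p_{L+1})=(p+1,W,\ldots,W,1),$$
and all weights and biases in $[-1,1]$. As in Su et al.\ (2024), put $\mathcal S=\sum_{l=0}^Lp_{l+1}(p_l+1)$ and $U=L\prod_{l=0}^L(p_l+1)$. For a sample size $n$, define
$$H=\mathcal S\log(nU)\asymp W^2L(\log n+L\log W),\qquad \delta=\min(H/n,1).$$
Both $W$ and $L$ may depend on $n$.

\subsection{Estimation}

Let the event time $T$ and the censoring time $T^c$ be independent given $X\in[0,1]^p$. Follow-up ends at time one. We observe $n$ independent copies of $Z=(Y,\Delta,X)$, where $Y=\min(T,T^c,1)$ and $\Delta=I\{T\le\min(T^c,1)\}$. The conditional hazard of $T$ is $\lambda(t,x)=e^{g(t,x)}$. The log-likelihood and the score in a direction $h$ are
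$$l(g)=\Delta g(Y,X)-\int_0^Ye^{g(t,X)}dt,\qquad
\psi(g)[h]=\Delta h(Y,X)-\int_0^Ye^{g(t,X)}h(t,X)\,dt.$$
Write $\PP$ and $\PP_n$ for the true and empirical measures. The DNN estimator $\hat g_n$ maximizes $\PP_nl(g)$ over $\G$.

\section{Nonasymptotic Error Bound}

The following conditions are in force throughout. In them $A_0$ is an absolute constant, specified in Section B, and $c_2>0$ is fixed.
\begin{itemize}
\item[(A1)] The true $g$ belongs to $\G$, and $W,L\ge A_0$.
\item[(A2)] The density $q$ of $X$ takes values in $[1/2,2]$.
\item[(A3)] The conditional hazard of $T^c$ is a measurable function with values in $[0,c_2]$.
\end{itemize}
We call the pair formed by $q$ and the censoring hazard the \emph{design}. It is unknown, and suprema over the model include it. The \emph{reference design} has $q=1$ and constant censoring hazard $c_*=c_2/2$.

Let $\|\cdot\|$ be the Lebesgue $L_2$ norm. Under (A1)--(A3), $\|u\|^2\asymp E\{u^2(T,X)I(T\le1)\}$. The positive constants $c$, $C$ and $n_0$ may depend on $p$, $B$, $c_2$ and on other quantities held fixed in a statement. They never depend on $n$, $W$, $L$, $g$ or the design.

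\begin{theorem}[Minimax error bound]\label{est}
Under (A1)--(A3), for $n\ge n_0$,
$$c\delta\le\inf_{\tilde g}\sup_{g\in\G}E\|\tilde g-g\|^2\le\sup_{g\in\G}E\|\hat g_n-g\|^2\le C\delta.$$
The lower bound holds even if the design is known to be the reference design.
\end{theorem}

Thus neither $\log n$ nor $\log U$ can be removed from the term $\mathcal S\log(nU)/n$.

\section{Asymptotic Results}
\subsection{Asymptotic Functional Normality}

Theorem 4.1 of Su et al.\ (2024) concerns the quantity
$$D_h(\tilde g,g)=\PP[\Delta h(Y,X)\{\tilde g(Y,X)-g(Y,X)\}],$$
with limiting variance $\sigma_h^2=\PP\psi^2(g)[h]$. Call a sequence of estimators \emph{bounded} if their sup-norms are bounded by a constant. Call it \emph{uniformly normal for $h$} if the distribution function of $\sqrt nD_h(\tilde g,g)/\sigma_h$ converges to that of $N(0,1)$, uniformly over $g\in\G$ and the design.

\begin{theorem}[Size barrier for normality]\label{norm}
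Assume (A1)--(A3) and fix $\alpha>(p+1)/2$.
\begin{itemize}
\item[(i)] If $H=o(\sqrt n)$, there is a bounded estimator $\tilde g$ such that, for every $\alpha$-H\"older $h$,
$$\sqrt nD_h(\tilde g,g)=\sqrt n\,\PP_n\psi(g)[h]+o_p(1)$$
uniformly over the model. It is uniformly normal for every such $h\ne0$.
\item[(ii)] Suppose $\liminf H/\sqrt n>0$, and let $h\ge0$ be bounded with $\|h\|>0$. Then no bounded estimator is uniformly normal for $h$, even under the reference design alone. Moreover, every bounded estimator satisfies
$\liminf_n\sup_{g\in\G}P\{|D_h(\tilde g,g)|\ge c\delta\}\ge1/2$.
\end{itemize}
\end{theorem}

Part (ii) applies equally along a subsequence. Hence a bounded estimator that is uniformly normal for all nonzero $\alpha$-H\"older weights exists if and only if $H=o(\sqrt n)$.

\subsection{Hypothesis Testing}

For a testing problem with separation $r$, let $\mathcal E(r)$ be the infimum over tests of the largest type I error plus the largest type II error. The latter is zero if the alternative is empty. We call $r_n$ the \emph{detection boundary} if, for every $\varepsilon\in(0,1)$, there are $c$, $C$ and $n_0$ such that
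$$\mathcal E(cr_n)\ge1-\varepsilon\quad\text{and}\quad\mathcal E(Cr_n)\le\varepsilon\qquad(n\ge n_0).$$

\subsubsection{One-sample Tests}

\begin{theorem}[One-sample boundary]\label{one}
Under (A1)--(A3), the detection boundary for $H_0:g=0$ against $\|g\|\ge r$ is $\sqrt\delta$.
\end{theorem}

The test that rejects for large $\|\hat g_n\|$ is therefore rate optimal. The advantage of testing over estimation that is familiar from linear models is absent here.

\subsubsection{Two-sample Tests}

Take two independent samples of size $n$, each with a design satisfying (A2) and (A3). Fix $\gamma\ge0$ and suppose that
\begin{equation}\label{model}
g_1\in\G,\qquad g_2(t,x)=g_1(t,x)+\theta t^\gamma,\qquad|\theta|\le1.
\end{equation}
We test $H_0:\theta=0$ against $|\theta|\ge r$. The case $\gamma=0$ is the constant shift in the simulations of Su et al.\ (2024). The case $\gamma>0$ is a delayed effect, which vanishes at zero at the same rate as their Fleming--Harrington weight with exponent $\gamma$. We distinguish three situations.
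\begin{itemize}
\item[(D1)] The samples have the same design.
\item[(D2)] The covariate densities agree, as in a randomized trial, but the censoring hazards may differ.
\item[(D3)] Both the covariate densities and the censoring hazards may differ.
\end{itemize}

\begin{theorem}[Two-sample boundary]\label{two}
Assume (\ref{model}), $W,L\ge A_0$, and (A2)--(A3) for each sample. The detection boundary is
$$
r_n=\begin{cases}
n^{-1/2}&\text{under (D1)},\\[3pt]
n^{-1/2}+\min\Big\{\dfrac{\delta}{\log(e+n\delta^2)},\ n^{-1/3}\Big\}&\text{under (D2), if }\gamma=0,\\[9pt]
n^{-1/2}+\min\{\delta,\ n^{-(1-\gamma)_+/3}\}&\text{under (D2), if }\gamma>0,\\[3pt]
n^{-1/2}+\delta&\text{under (D3)}.
\end{cases}
$$
Each lower bound holds against a single alternative in which $g_1=0$, $X$ is uniform, and censoring does not depend on $X$.
\end{theorem}

By the last assertion, keeping the level over $\G$ costs power even when the covariates are irrelevant. For effects with $\gamma\ge1$, randomization does not improve the rate at all.

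We now describe the statistic that gains the logarithm. For one sample and a function $a$ with $0\le a(t)\le1/t$ and $\|a\|<\infty$, the target is
$$\Psi=\iint a(t)\lambda(t,x)q(x)\,dt\,dx.$$
Let $\mathcal F=\{g+\theta t^\gamma:g\in\G,\ |\theta|\le1\}$, and let $\mathcal N\subset\mathcal F$ be a smallest $2/n$-net in the sup-norm. Set aside $n'=\lfloor n/2\rfloor$ observations $Z_1,\ldots,Z_{n'}$. Let $\hat g$ maximize the likelihood of the others over $\mathcal F$, and put
$$\hat\lambda=e^{\hat g},\qquad\mathcal V=\{\pm(e^{f}-\hat\lambda):f\in\mathcal N\},\qquad A=e^{B+1}+c_2.$$
For a small constant $\eta>0$, define recursively for $i=1,\ldots,n'$
\begin{align}
\pi_i(v)&=\exp\Big\{\eta\sum_{j<i}\xi_j(v)-i\|v\|^2\Big\},\qquad\bar v_i=\sum_{v\in\mathcal V}\pi_i(v)v,\label{pi}\\
\omega_i(t,x)&=\exp[At\,I\{\bar v_i(t,x)<0\}],\nonumber\\
\xi_i(v)&=\int_0^1a(t)\{\omega_i(t,X_i)I(Y_i\ge t)-1\}v(t,X_i)\,dt.\nonumber
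\end{align}
With $\psi_i$ denoting the score evaluated at $Z_i$, the estimator is
$$\hat\Psi=\frac1{n'}\sum_{i=1}^{n'}\Big\{\int_0^1a(t)\hat\lambda(t,X_i)\,dt+\psi_i(\hat g)[a\omega_i]\Big\}.$$
The inverse probability of being at risk lies between $1$ and $e^{At}$. The weight $\omega_i$ takes whichever extreme counteracts the imbalance accumulated so far, so the censoring law is never estimated.

\begin{theorem}[Error of sequential balancing]\label{bal}
Suppose that $g\in\mathcal F$, (A2)--(A3) hold and $H\le n$. For a suitable $\eta$ depending only on $B$ and $c_2$,
$$E|\hat\Psi-\Psi|\le C(\|a\|n^{-1/2}+\delta),$$
where $C$ does not depend on $a$.
\end{theorem}

The term $\delta$ does not grow with $a$. For $a(t)=t^{-1}I(t\ge t_0)$, the signal from a constant hazard ratio is multiplied by $\log(1/t_0)$ while this term stays the same. Balancing over a function class is an established idea (Hirshberg and Wager, 2021; Gu et al., 2026), and the potential behind (\ref{pi}) comes from online learning (Cesa-Bianchi and Lugosi, 2006). The cube-root terms in Theorem \ref{two} are attained by simply counting early events. That randomization identifies hazard effects near time zero was observed by Abbring and van den Berg (2005).

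\subsubsection{Goodness-of-fit Tests}

Let $\mathcal M_0$ be the nonparametric Cox model, consisting of the square integrable functions $b_1(t)+b_2(x)$. Put $\dist(g,\mathcal M_0)=\inf_{f\in\mathcal M_0}\|g-f\|$.

\begin{theorem}[Goodness-of-fit boundary]\label{gof}
Under (A1)--(A3), the detection boundary for $H_0:g\in\mathcal M_0$ against $\dist(g,\mathcal M_0)\ge r$ is $\sqrt\delta$.
\end{theorem}

\section{Concluding Remarks}

Our parameter space is the network class. Su et al.\ (2024) assume a H\"older ball, over which our lower bounds make no claim. The results show what is possible for a procedure that is valid for every hazard the network can represent.

They also limit arguments that use smoothness only through an $L_2$ approximation bound. Fix $L\ge A_0$, and let $\mathcal A$ consist of the functions bounded by $B$ that lie within $1/W$ of the width-$W$ class for every $W\ge A_0$. This is the approximation order $W^{-2\alpha/(p+1)}$ at $\alpha=(p+1)/2$. Choose $W_n$ with $W_n^2\log W_n\asymp\sqrt n$. The networks in the proof of Theorem \ref{norm}(ii) then have norm $O(n^{-1/4})=o(1/W_n)$. They eventually belong to $\mathcal A$, being approximated by zero when $W\le W_n$ and by themselves otherwise. So no bounded estimator is uniformly normal for $h=1$ over the fixed class $\mathcal A$.

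We have not optimized $A_0$. The balancing estimator sums over an exponentially large net, and we do not know whether its rate can be attained in polynomial time.

\section*{Supplementary Materials}
\appendix

Section A proves the upper bounds, Section B constructs the networks, and Section C proves the lower bounds. Put $y(t,x)=P(Y\ge t\mid X=x)$. All log hazards below are bounded by $B+1$, so $e^{-At}\le y\le1$. We use the standard identities
$$\PP[\Delta u(Y,X)]=\iint ue^gyq,\qquad\PP\psi(g)[u]=0,\qquad\PP\psi^2(g)[u]=\PP[\Delta u^2].$$
The Kullback--Leibler divergence between two laws with the same design is
\begin{equation}\tag{KL}\label{KL}
\PP\{l(g)-l(g+u)\}=\iint(e^u-1-u)e^gyq\asymp\|u\|^2.
\end{equation}

\section{Upper Bounds}

\begin{lemma}\label{mle}
The classes $\G$ and $\mathcal F$ contain $2/n$-nets in the sup-norm with at most $e^{CH}$ members. If $g$ belongs to either class, the maximum likelihood estimator over that class, based on between $n/2$ and $n$ observations, satisfies $E\|\hat g-g\|^2\le C\delta$.
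\end{lemma}

\begin{proof}
The covering argument is that of Schmidt-Hieber (2020). The activations in layer $l$ are at most $\prod_{j<l}(p_j+1)$. By induction, changing every parameter by at most $z$ changes them by at most $lz\prod_{j<l}(p_j+1)$, and changes the output by at most $2Uz$. Divide the parameter cube into $(4nU)^{\mathcal S}$ equal cubes, and keep one member of $\G$ from each cube that contains one. This is a $1/n$-net of $\G$. Adding a grid for $\theta$ gives the net of $\mathcal F$.

Consider at most $e^{CH}$ functions with $|F_j|\le C$ and $\PP F_j^2\le Cr_j^2$. By Bernstein's inequality, with probability at least $1-2e^{-z}$ they all satisfy
$|(\PP_n-\PP)F_j|\le Cr_j\{(H+z)/n\}^{1/2}+C(H+z)/n$.
Hence, for each fixed $c'>0$,
\begin{equation}\label{bern}
E\max_j\{|(\PP_n-\PP)F_j|-c'r_j^2\}_+\le CH/n.
\end{equation}
Apply this to $F=l(f)-l(g)$ and $r=\|f-g\|$, for $f$ in the net. By (\ref{KL}), $\PP F\le-cr^2$. For the $f$ nearest to $\hat g$ we also have $\PP_nF\ge-C/n$. Taking $c'=c/2$ gives $E\|\hat g-g\|^2\le CH/n$. The loss is also bounded by a constant.
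\end{proof}

This proves the upper bound in Theorem \ref{est}. By Markov's inequality, rejecting when $\|\hat g_n\|\ge r/2$, or when $\dist(\hat g_n,\mathcal M_0)\ge r/2$, proves the upper bounds in Theorems \ref{one} and \ref{gof}.

\begin{proof}[Proof of Theorem \ref{norm}(i)]
All stochastic orders below are uniform over the model. Let $V$ be the space of piecewise polynomials of degree at most $\alpha$ on a regular partition of $[0,1]^{p+1}$ into an order of $H$ cubes. It has an orthonormal basis with $\sum_j\varphi_j^2\le CH$ pointwise. By Taylor's theorem, there is $h_V\in V$ with $\|h-h_V\|_\infty\le CH^{-\alpha/(p+1)}$.

Put $\|v\|_n^2=\PP_n\int_0^1v^2(t,X)dt$ and
$$\Lambda(v)=\PP_n\psi(\hat g_n)[v]=\PP_n\psi(g)[v]-\PP_n\int_0^Y(e^{\hat g_n}-e^g)v\,dt.$$
Apply (\ref{bern}) to $\int_0^1(f-g)^2dt$ and to $\int_0^Y(e^f-e^g)h\,dt$, for $f$ in the net. With Lemma \ref{mle} and a Taylor expansion, this gives
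\begin{equation}\label{score}
\|\hat g_n-g\|_n^2=O_p(\delta),\qquad\Lambda(h)=\PP_n\psi(g)[h]-D_h(\hat g_n,g)+O_p(\delta).
\end{equation}

The Gram matrices on $V$ of the forms $\PP_n[\Delta v^2]$ and $\|v\|_n^2$ differ from their means by $O_p(H/\sqrt n)=o_p(1)$ in Frobenius norm. So, with probability tending to one, both forms are comparable to $\|v\|^2$. On that event define $u\in V$ by
$$\PP_n[\Delta uv]=\Lambda(v)\qquad(v\in V).$$
Summing variances over the basis shows that $\PP_n\psi(g)[v]$ and $(\PP_n-\PP)[\Delta hv]$ are $O_p(\sqrt\delta)$, uniformly over the unit ball of $V$. By (\ref{score}) and the Cauchy--Schwarz inequality, so is $\Lambda(v)$. Therefore $\|u\|=O_p(\sqrt\delta)$ and $\|u\|_\infty=O_p(H/\sqrt n)=o_p(1)$.

Set $\tilde g=\hat g_n+u$ if $u$ is uniquely defined and $\|u\|_\infty\le1$, and $\tilde g=\hat g_n$ otherwise. This estimator does not depend on $h$. Since $\PP_n[\Delta h_Vu]=\Lambda(h_V)$,
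\begin{align*}
\PP[\Delta hu]-\Lambda(h)&=(\PP-\PP_n)[\Delta hu]+\PP_n[\Delta(h-h_V)u]-\Lambda(h-h_V)\\
&=O_p(\delta+H^{-\alpha/(p+1)}\sqrt\delta).
\end{align*}
This is $o_p(n^{-1/2})$, because $\log n\le H=o(\sqrt n)$ and $\alpha>(p+1)/2$. Adding (\ref{score}) proves the expansion. The score is bounded and $\sigma_h^2\asymp\|h\|^2$, so the Berry--Esseen theorem gives uniform normality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bal}]
Let $E_i$ denote expectation given $\hat g$ and $Z_1,\ldots,Z_{i-1}$. The functions $\bar v_i$ and $\omega_i$ are fixed under $E_i$. Direct substitution gives
\begin{equation}\label{dec}
\hat\Psi-\Psi=\frac1{n'}\sum_i\Big\{\int_0^1a(t)\lambda(t,X_i)dt-\Psi+\psi_i(g)[a\omega_i]\Big\}+\frac1{n'}\sum_i\xi_i(\lambda-\hat\lambda).
\end{equation}
The terms in braces are martingale differences with variance at most $C\|a\|^2$. They contribute at most $C\|a\|n^{-1/2}$. We bound the last sum in three steps.

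\emph{Drift.} Where $\bar v_i<0$ we have $\omega_iy\ge1$, and elsewhere $\omega_iy\le1$. Hence
\begin{equation}\label{drift}
E_i\xi_i(\bar v_i)=\iint a(\omega_iy-1)\bar v_iq\le0.
\end{equation}

\emph{Moments.} Since $a\le1/t$ and $0\le\omega_i-1\le te^A$,
\begin{equation}\label{env}
|\xi_i(v)|\le e^A\int_0^1|v(t,X_i)|dt+\int_{Y_i}^1|v(t,X_i)|\frac{dt}t.
\end{equation}
Hardy's inequality (Hardy et al., 1952, Theorem 328) states that, for $k>1$,
$$\int_0^1\Big(\int_z^1|v(t)|\frac{dt}t\Big)^kdz\le k^k\int_0^1|v(t)|^kdt.$$
Given $X_i$, the variable $Y_i$ has density at most $A$ on $[0,1)$. The last term of (\ref{env}) vanishes when $Y_i=1$. The members of $\mathcal V$ are uniformly bounded and $k^k\le e^kk!$, so
$$E_i|\xi_i(v)|^k\le C^kk!\,\|v\|^2\qquad(v\in\mathcal V,\ k\ge2).$$
For $\eta=1/(2C)$, expanding the exponential gives
\begin{equation}\label{mgf}
E_ie^{\eta\xi_i(v)}\le1+\eta E_i\xi_i(v)+\|v\|^2\le e^{\|v\|^2}+\eta E_i\xi_i(v).
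\end{equation}

\emph{Potential.} Let $\Pi_i=\sum_{v\in\mathcal V}\exp\{\eta\sum_{j\le i}\xi_j(v)-i\|v\|^2\}$. By (\ref{mgf}), the linearity of $\xi_i$ and (\ref{drift}),
$$E_i\Pi_i\le\Pi_{i-1}+\eta E_i\xi_i(\bar v_i)\le\Pi_{i-1}.$$
Thus $E\Pi_{n'}\le2|\mathcal N|$. Take $f\in\mathcal N$ nearest to $g$ and put $v^*=e^f-\hat\lambda$. Both $v^*$ and $-v^*$ lie in $\mathcal V$, so Jensen's inequality and Lemma \ref{mle} give
$$\eta E\Big|\sum_i\xi_i(v^*)\Big|\le\log(2|\mathcal N|)+n'E\|v^*\|^2\le CH.$$
Finally, (\ref{env}) gives $E|\xi_i(\lambda-e^f)|\le Cn^{-1}\{1+E\log(1/Y_i)\}\le C/n$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{two}]
In each case we compute one statistic per sample and reject when the two differ by a large multiple of their error bound. Markov's inequality then controls both error probabilities.

\emph{Design (D1).} Use the fraction of subjects with $Y=1$. Its standard deviation is at most $n^{-1/2}$. For a fixed design, $P(Y=1)$ has derivative at most $-c$ with respect to $\theta$.

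\emph{Design (D2).} Since $q$ is shared,
$$|\Psi_2-\Psi_1|\ge c|\theta|\int_0^1a(t)t^\gamma dt.$$
Suppose $H\le n$. With $a=1$, Theorem \ref{bal} gives the rate $n^{-1/2}+\delta$. If $\gamma=0$, take instead $a(t)=t^{-1}I(t\ge t_0)$ with $1/t_0=e+n\delta^2$. Then $\|a\|^2\le1/t_0$, so the error is still at most $C(n^{-1/2}+\delta)$. Since $\int a=\log(e+n\delta^2)$, this gives the logarithmic term.

For any $H$, we may also use the fraction of subjects with $\Delta=1$ and $Y\le t_1=n^{-1/3}$. Since $|y-1|\le At$, its mean in sample $k$ is $\int\!\int_0^{t_1}\lambda_kq\,dt\,dx+O(t_1^2)$. Its standard deviation is at most $C(t_1/n)^{1/2}=Ct_1^2$. The two leading terms differ by at least $c|\theta|t_1^{1+\gamma}$, which gives the rate $n^{-(1-\gamma)/3}$. This covers $H>n$ when $\gamma<1$. When $H>n$ and $\gamma\ge1$, we have $r_n\ge1$ and there is nothing to prove.

\emph{Design (D3).} Again we may assume $H\le n$. Keep (\ref{pi}), but use
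$$\omega_i=2e^AI(\bar v_i<0),\qquad\xi_i(v)=\int_0^{Y_i}(\omega_iv)(t,X_i)dt-\iint v.$$
Estimate $\Psi=\iint\lambda$ by $\iint\hat\lambda+(n')^{-1}\sum_i\psi_i(\hat g)[\omega_i]$. The error is the average of $\psi_i(g)[\omega_i]+\xi_i(\lambda-\hat\lambda)$. Since $2e^Ayq\ge1$, we have $E_i\xi_i(\bar v_i)=\iint(\omega_iyq-1)\bar v_i\le0$. Also $|\xi_i(v)|\le C\|v\|_\infty$ and $E_i\xi_i^2(v)\le C\|v\|^2$, so (\ref{mgf}) holds for small $\eta$. The potential argument gives the error bound $C(n^{-1/2}+\delta)$, while $|\Psi_2-\Psi_1|\ge c|\theta|$.
\end{proof}

\section{Networks That Hide a Sign}

Let $w=2^m\ge2$ and $\ell\ge1$, with $m$ and $\ell$ integers. Write $[k]=\{0,\ldots,k-1\}$ and
$$N=w\ell,\qquad s=w^2\ell,\qquad K=w^2\ell^2m.$$
Then $N\le w^\ell$ and $K\le N^3$. For a ReLU network with unrestricted parameters, let $M_l$ be the maximum of $1$ and the absolute values of the parameters in layer $l$. Call a map \emph{cheap} if it is computed by a network of width $O(w)$ and depth $O(\ell)$ with $\prod_lM_l\le w^{O(\ell)}$. The implied constants are absolute.

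A number can be carried through a layer as $u=u_+-(-u)_+$. Hence a bounded number of cheap maps, each with a bounded number of inputs and outputs, can be composed or run in parallel. Their maxima and minima are also cheap.

The next lemma adapts bit extraction (see Bartlett et al., 2019). Encodings with gaps, and the exchange of weight size for depth, were used for bounded weights by Ou et al.\ (2024).

\begin{lemma}\label{net}
There are cheap maps that perform the following tasks.
\begin{itemize}
\item[(a)] Evaluate a continuous piecewise linear function on $\mathbb R$ with $O(N)$ pieces, whose knots, slopes and value at zero are bounded by $w^{O(\ell)}$.
\item[(b)] Send $(i,j)\in[w]\times[N]$ to a prescribed $z_{ij}\in[0,1]$.
\item[(c)] Send each of the $K$ indices in $[w]\times[N]\times[\ell]\times[m]$ to a prescribed bit.
\item[(d)] For integer radices $b_1,\ldots,b_J\le N$ with $J\le13$, return the first $J$ mixed-radix digits of $x\in[0,1)$ whenever the fractional part of $b_1\cdots b_Jx$ is at most $1-w^{-\ell}$.
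\end{itemize}
Moreover, a cheap real function is computed by a network of width $O(w)$ and depth $O(\ell)$ with all parameters in $[-1,1]$.
\end{lemma}

\begin{proof}
(a) Write the function as an affine term plus $\sum_j\beta_j(u-u_j)_+$, with all coefficients and knots bounded by $M=w^{O(\ell)}$. Compute $u/M$ and carry it along. Evaluate $w$ of the terms $(u/M-u_j/M)_+$ in each layer and accumulate them with weights $\beta_j/M$. Treat the affine term likewise, and multiply by $M^2$ at the end. Only $O(1)$ layers have parameters exceeding one.

(b) Compute and carry the indicators $e_{i'}=(1-|i-i'|)_+$, $i'\in[w]$. In stage $k\in[\ell]$, add
$$\sum_{j'\in[w]}\Big(\sum_{i'\in[w]}z_{i',kw+j'}e_{i'}-|(j-kw)-j'|\Big)_+$$
to an accumulator, and decrease the carried value $j-kw$ by $w$. Only the term with $kw+j'=j$ survives. Each stage has $O(1)$ layers with parameters $O(w)$.

(c) For the index $(i,j,r,r')$, let the prescribed bit be binary digit $r'$ of an integer $d_{ijr}\in[w]$. Use (b) to retrieve
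$$z^{(0)}=\sum_{k\in[\ell]}2d_{ijk}(4w)^{-k-1}.$$
The remainders $z^{(k+1)}=4wz^{(k)}-2d_{ijk}$ all lie in $[0,1/2)$, as does $z^{(0)}$. Hence
$$d_{ijk}=\sum_{d=1}^{w-1}\{(4wz^{(k)}-2d+1)_+-(4wz^{(k)}-2d)_+\}.$$
In stage $k$, compute $d_{ijk}$ and $z^{(k+1)}$, accumulate $(d_{ijk}-w|r-k|)_+$, and decrease the carried value $r-k$ by one. Each stage has $O(1)$ layers with parameters $O(w)$. After $\ell$ stages the accumulator holds $d_{ijr}$. A second use of (b), with input $(d_{ijr},r')$, returns the required binary digit.

(d) Put $z=w^{-\ell}/(b_1\cdots b_J)\ge w^{-14\ell}$. For $b\le N$, the function
$$u\mapsto z^{-1}\sum_{k=1}^{b-1}\{(u-k+z)_+-(u-k)_+\}$$
is cheap by (a). It equals the integer part of $u\in[0,b)$ when the fractional part of $u$ is at most $1-z$. Multiply by each radix in turn and split off the integer part. Under the stated condition, every fractional part that arises is at most $1-z$.

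For the last claim, divide the weights of layer $l$ by $M_l$ and its biases by $M_0\cdots M_l$. By homogeneity, the output is divided by $M=\prod_lM_l$. Keep $w$ copies of the positive and negative parts of this output. Each further layer with unit weights can multiply them by $w$. So $\lceil\log_wM\rceil=O(\ell)$ layers and a final factor of at most one restore the function.
\end{proof}

We use only two constructions, (\ref{gz}) and (\ref{spike}). Both involve only the inputs $t$ and $x_1$, and both are cheap. Let $A_1$ be an absolute constant such that width $A_1w$ and depth $A_1\ell$ suffice for them with parameters in $[-1,1]$. Set $A_0=80A_1$. From now on, $w$ is the largest power of two not exceeding $W/A_1$, and $\ell=\lfloor L/A_1\rfloor\ge80$. After padding with zero units and identity layers, the constructions belong to $\G$.

Call the architecture \emph{large} if $w^\ell\ge n^2$, and \emph{small} otherwise. In the small case $w\le n^{1/40}$ and $\ell\le2\log_2n$. Hence, for $n\ge n_0$,
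\begin{equation}\label{cases}
\text{large: }\ H\asymp K\ge\log n;\qquad\text{small: }\ H\asymp s\log n,\quad s\le n^{1/10}.
\end{equation}
In particular, the architecture is eventually large if $H\ge c\sqrt n$.

Expand $x_1$ in the radix $2$ followed by three copies of the radices $(w,N,\ell,m)$. Group the digits as $(I_0,I_1,I_2,I_3)$, so that $I_1,I_2,I_3$ each take $K$ values. Let $\zeta_1,\zeta_2,\zeta_3$ be independent tables of $K$ independent uniform signs, and put
$$\zeta(x)=(-1)^{I_0}\zeta_1(I_1)\zeta_2(I_2)\zeta_3(I_3).$$
Then $\int\zeta=0$. A product of four signs is a fixed piecewise linear function of the sum of four bits. By Lemma \ref{net}, a cheap function $\tilde\zeta$ therefore agrees with $\zeta$ outside a set of measure $w^{-\ell}$.

Suppose that the architecture is large. Let $f_\pm:[0,1]\to[-1,1]$ have piecewise linear interpolants $\tilde f_\pm$ with at most $N+1$ pieces and slopes bounded by $n^2$. Write $f_\zeta(t,x)=f_{\zeta(x)}(t)$, and let $g_\zeta$ be the truncation to $[-1,1]$ of
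\begin{equation}\label{gz}
\max\{\tilde f_+(t)-1+\tilde\zeta(x),\ \tilde f_-(t)-1-\tilde\zeta(x)\}.
\end{equation}
Then $g_\zeta\in\G$ and
\begin{equation}\label{real}
\|g_\zeta-f_\zeta\|^2\le\max_\pm\|\tilde f_\pm-f_\pm\|^2+4n^{-2}.
\end{equation}

The next lemma shows that $\zeta$ is indistinguishable from an unobserved coin toss. Its second moment calculation is of the kind used for spiked tensors (Perry et al., 2020).

\begin{lemma}\label{hide}
Under each of finitely many laws $\bar P_i$, let $X$ be uniform and independent of $(Y,\Delta)$. Let $P_{i,\zeta}$ have density $1+\zeta(X)\phi_i(Y,\Delta)$ with respect to $\bar P_i$, where $|\phi_i|\le1$ and $\kappa=\sum_i\bar P_i\phi_i^2\le K/4$.
\begin{itemize}
\item[(i)] The total variation distance between $E_\zeta\prod_iP_{i,\zeta}$ and $\prod_i\bar P_i$ is at most $K^{-1/2}$.
\item[(ii)] If $u(x)$ is computed from the data and $\|u\|\le1$, then $E(\int u\zeta)^2\le CK^{-3/2}$ under the joint law of $\zeta$ and the data.
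\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal L_\zeta$ be the likelihood ratio, and let $\bar E$ be expectation under $\prod_i\bar P_i$. For an independent copy $\zeta'$, the overlap $R=\int\zeta\zeta'$ equals $R_1R_2R_3$, where the $R_j$ are independent averages of $K$ uniform signs. Since $\int\zeta=0$,
$$\bar E\mathcal L_\zeta\mathcal L_{\zeta'}=\prod_i(1+R\,\bar P_i\phi_i^2)\le e^{\kappa R}.$$
We have $Ee^{zR_j}\le e^{z^2/(2K)}$. Integrating this over a Gaussian $z$ gives $Ee^{bKR_j^2/2}\le(1-b)^{-1/2}$ for $0\le b<1$. Thus, for $0\le z\le K/2$,
$$Ee^{zR}\le E\exp\{z^2R_2^2R_3^2/(2K)\}\le E(1-R_3^2/4)^{-1/2}\le1+1/K.$$
The chi-square divergence is therefore at most $1/K$, which proves (i).

For (ii), the Cauchy--Schwarz inequality gives
$$E\Big(\int u\zeta\Big)^2=\bar E\big\langle u\otimes u,\ E_\zeta[\mathcal L_\zeta\,\zeta\otimes\zeta]\big\rangle\le(ER^2e^{\kappa R})^{1/2}\le(ER^4\,Ee^{2\kappa R})^{1/4}.$$
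It remains to note that $ER^4\le27K^{-6}$.
\end{proof}

\section{Lower Bounds}

We use Le Cam's bound: if mixtures over the null and the alternative are within total variation distance $\varepsilon$, then $\mathcal E\ge1-\varepsilon$. All $o(1)$ terms are uniform over the architectures under consideration, and $c_0\le1/4$ denotes a small positive constant.

\begin{proof}[Proof of the lower bounds in Theorems \ref{est}, \ref{one} and \ref{gof}]
Use the reference design. We construct a prior on
$$\{g\in\G:\dist(g,\mathcal M_0)\ge c\sqrt\delta\}$$
whose mixture is within $o(1)$ of the law for $g=0$. Since $0\in\mathcal M_0$, this proves both testing bounds. The estimation bound follows by applying Markov's inequality to the test $I(\|\tilde g\|\ge c\sqrt\delta/2)$.

For $f\in\mathcal M_0$, the difference $f(t+1/2,x)-f(t,x)$ does not depend on $x$. Hence
\begin{equation}\label{dist}
\dist^2(g,\mathcal M_0)\ge\frac12\int_0^{1/2}\operatorname{Var}\{g(t+1/2,X)-g(t,X)\}\,dt.
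\end{equation}

\emph{Large architectures.} Let $\rho=c_0\min(K/n,1)^{1/2}\asymp\sqrt\delta$. The survival functions $e^{-t}(1\mp\rho t^2/2)$ on $[0,1]$ have log hazards
\begin{equation}\label{fpm}
f_\pm(t)=\log\Big(1\pm\frac{\rho t}{1\mp\rho t^2/2}\Big).
\end{equation}
The law for $f_\zeta$ has density $1+\zeta(X)\rho(\Delta Y-Y^2/2)$ with respect to the law for $g=0$. Lemma \ref{hide} applies with $\kappa\le n\rho^2\le K/4$.

We have $|f_\pm'|+|f_\pm''|\le C\rho$. Interpolating on $N$ equal pieces and using (\ref{real}) gives
\begin{equation}\label{close}
n\|g_\zeta-f_\zeta\|^2\le CK/N^4+4/n=o(1).
\end{equation}
By (\ref{KL}) and Pinsker's inequality, replacing $f_\zeta$ by $g_\zeta$ changes the law of the sample by $o(1)$. Finally, $f_+'\ge c\rho$ and $f_-'\le0$. So (\ref{dist}) and (\ref{close}) give $\dist(g_\zeta,\mathcal M_0)\ge c\rho$.

\emph{Small architectures.} We use a sparse prior, as in Baraud (2002). Split the range of $x_1$ into $s$ equal cells, indexed by $(i,j)\in[w]\times[N]$. Put $b=c_0(\log n/n)^{1/3}$, so that $sb=o(1)$. The middle half of each cell holds $M=\lfloor1/(4sb)\rfloor$ disjoint open intervals of length $2b$. Choose one uniformly, independently across cells, and call its center $z_{ij}$. On cell $(i,j)$ put
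\begin{equation}\label{spike}
g(t,x)=\min\big\{(b-|x_1-z_{ij}|)_+,\ (t-1/2)_+,\ (\dist(sx_1,\mathbb Z)-1/8)_+\big\}.
\end{equation}
The third entry does not change the value, since it is at least $1/8\ge b$ on the middle half of a cell. Its purpose is to vanish wherever the digit extraction of Lemma \ref{net}(d) may fail. It is cheap because $\dist(sx_1,\mathbb Z)=\dist(N\dist(wx_1,\mathbb Z),\mathbb Z)$. Parts (a), (b) and (d) of that lemma show that $g\in\G$.

Take two draws from this prior. Under the law for $g=0$, their one-observation likelihood ratios have conditional mean one given $X$. Their conditional covariance vanishes unless $X_1$ lies in an interval chosen by both, and there it is at most $Cb^2$. The number of common intervals is binomial with parameters $s$ and $1/M$. Hence
$$1+\chi^2\le(1+e^{Cnb^3}/M)^s\le\exp(8s^2b\,n^{Cc_0^3})=1+o(1),$$
by (\ref{cases}), once $Cc_0^3\le1/10$. For $t\in[1/4,1/2]$, the variance in (\ref{dist}) equals $2sb^3/3-s^2b^4\ge sb^3/2$. So $\dist^2(g,\mathcal M_0)\ge sb^3/16\asymp\delta$.
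\end{proof}

\begin{proof}[Proof of Theorem \ref{norm}(ii)]
The architecture is large, and we use the prior just constructed. Expanding (\ref{fpm}) gives
$$\{1\pm\rho(t-t^2/2)\}f_\pm(t)=\pm\rho t+\rho^2t^2/2+O(\rho^3).$$
Under $f_\zeta$, the observed events have density $e^{-(1+c_*)t}\{1+\zeta(x)\rho(t-t^2/2)\}$. With $\bar h=he^{-(1+c_*)t}$, it follows that
$$D_h(\tilde g,f_\zeta)-D_h(\tilde g,0)=-\frac{\rho^2}2\iint\bar ht^2+O(\rho^3)+\rho\int u\zeta,$$
where $u(x)=\int_0^1\bar h\{(t-t^2/2)\tilde g-t\}dt$ is bounded and computed from the data.

Choose $c_0$, depending on $h$, so that the cubic term is at most half the quadratic term in size. Since $K\ge c\sqrt n$ and $\rho\ge cn^{-1/4}$, Lemma \ref{hide}(ii) gives $\int u\zeta=O_p(K^{-3/4})=o_p(\rho)$. By (\ref{close}), replacing $f_\zeta$ by $g_\zeta$ changes $D_h$ by $o(n^{-1/2})=o(\rho^2)$. It changes the joint law of $\zeta$ and the data by $o(1)$. So, for some $c>0$ and with probability tending to one,
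$$D_h(\tilde g,g_\zeta)\le D_h(\tilde g,0)-2c\delta.$$
The variable $D_h(\tilde g,0)$ is a function of the data alone. By Lemma \ref{hide}(i), uniformly in $z$,
$$\sup_{g\in\G}P_g\{D_h(\tilde g,g)\le z\}\ge P_0\{D_h(\tilde g,0)\le z+2c\delta\}-o(1).$$
Taking $z=-c\delta$ proves the probability bound. Now take $z=0$. Uniform normality would make the left side tend to $1/2$. It would also give the right side a lower limit above $1/2$, because $\liminf\sqrt n\delta>0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{two}]
Take $g_1=0$ and the reference design in both samples. By (\ref{KL}), the laws for $\theta=0$ and $\theta=c_0n^{-1/2}$ are within $Cc_0$ in total variation. This proves the term $n^{-1/2}$ in every case.

For (D2) and (D3), write $r_n=n^{-1/2}+r'$. We may assume $r'\ge n^{-1/2}$. Then $H\ge\sqrt n$, the architecture is large, and $N\ge cn^{1/6}$. We perturb the event and censoring laws with the same hidden sign. Aligned perturbations of two nuisance functions go back at least to Robins et al.\ (2009).

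\emph{Step 1: choice of the perturbations.} Put $\theta=c_0r'$ and $\bar t=\max(t,t_0)$, where
$$t_0=\frac1{nr'^2}\ \text{ in (D2) with }\gamma=0,\qquad t_0=n^{-1/3}\ \text{ in (D2) with }\gamma>0,\qquad t_0=\frac1n\ \text{ in (D3)}.$$
In each case $1/n\le t_0\le1$. Define
$$\rho(t)=\sqrt\theta\,\bar t^{(\gamma-1)/2},\quad\mu(t)=t\rho(t)\quad\text{in (D2)};\qquad\rho(t)=\mu(t)=\sqrt\theta\quad\text{in (D3)}.$$
Then $0\le\mu\le\sqrt\theta$, and we claim that
\begin{equation}\label{three}
\sup_t\rho^2\le c_0,\qquad\int_0^1\rho^2\le Cc_0\delta,\qquad n\theta^2t_0^{2\gamma+1}\le c_0^2.
\end{equation}
In (D2) with $\gamma=0$, the three left sides are $c_0nr'^3$, $c_0r'\{1+\log(nr'^2)\}$ and $c_0^2$. The claim follows from the definition of $r'$. In (D2) with $\gamma>0$, they are at most $\theta n^{(1-\gamma)_+/3}$, $\theta(1+1/\gamma)$ and $\theta^2n^{2(1-\gamma)/3}$, and the claim follows in the same way. In (D3) it is immediate.

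Now put
$$\nu(t)=\{\exp(\theta\bar t^\gamma)-1\}/\mu(\bar t).$$
We have $\nu+|\mu'|\le C\rho$ almost everywhere. Moreover,
\begin{equation}\label{prod}
\log(1+\mu\nu)=\theta t^\gamma\ \text{ on }[t_0,1],\qquad0\le\log(1+\mu\nu)\le\theta t_0^\gamma\ \text{ on }[0,t_0].
\end{equation}

\emph{Step 2: samples with equal hazards.} Put $\mu_1=0$ and $\mu_2=\mu$. In sample $k$, let the covariate density, event hazard and censoring hazard be, respectively,
$$1+\zeta\mu_k(0),\qquad1+\zeta\nu,\qquad c_*-\zeta\nu-\frac{\zeta\mu_k'}{1+\zeta\mu_k}.$$
The event hazard is the same in both samples. For small $c_0$, (A2) and (A3) hold by (\ref{three}). In (D2) both covariate densities equal one, since $\mu(0)=0$.

Let $\bar y(t)=e^{-(1+c_*)t}$. Integrating the total hazard gives $qy=\bar y(1+\zeta\mu_k)$. So the density of an observation is
\begin{align*}
&\bar y\{1+\mu_k\nu+\zeta(\mu_k+\nu)\}&&\text{for an event at }t<1,\\
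&\bar y\{c_*-\mu_k\nu+\zeta(c_*\mu_k-\nu-\mu_k')\}&&\text{for censoring at }t<1,\\
&\bar y(1)\{1+\zeta\mu_k(1)\}&&\text{for }Y=1.
\end{align*}
Deleting the terms in $\zeta$ leaves a law $\bar P_k$ with uniform $X$, event hazard $1+\mu_k\nu$ and censoring hazard $c_*-\mu_k\nu$. The density with respect to $\bar P_k$ has the form $1+\zeta\phi_k$, where $|\phi_k|\le1$ and
$$\bar P_k\phi_k^2\le C\Big(\theta+\int\rho^2\Big)\le Cc_0\delta.$$
Since $n\delta\le CK$, Lemma \ref{hide} applies to all $2n$ observations when $c_0$ is small. The mixture over $\zeta$ is thus within $o(1)$ of $\bar P_1^n\times\bar P_2^n$.

\emph{Step 3: passing to networks.} The functions $f_\pm=\log(1\pm\nu)$ are constant on $[0,t_0]$. On $[t_0,1]$, differentiation gives $|t^j\nu^{(j)}|\le C\rho$ for $j=0,1,2$, and hence $|tf_\pm'|+|t^2f_\pm''|\le C\rho$. Interpolate at $0$ and at the points $t_0^{j/N}$, $0\le j\le N$. The slopes are at most $Cn\le n^2$.

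Adjacent positive knots have ratio at most $1+2N^{-1}\log n$, and $\rho$ varies by a bounded factor between them. The interpolation error at $t$ is therefore at most $C\rho(t)(N^{-1}\log n)^2$. By (\ref{real}), (\ref{three}) and $K\le N^3$,
$$n\|g_\zeta-f_\zeta\|^2\le CN^{-1}\log^4n+4/n=o(1).$$
Replace the log hazard in both samples by $g_\zeta\in\G$, keeping the designs. The resulting laws satisfy $H_0$. By (\ref{KL}), their mixture is still within $o(1)$ of $\bar P_1^n\times\bar P_2^n$.

\emph{Step 4: the alternative.} Take $g_1=0$ and $g_2=\theta t^\gamma$, with the designs of $\bar P_1$ and $\bar P_2$. The first sample has law $\bar P_1^n$. By (\ref{KL}), (\ref{prod}) and (\ref{three}), the divergence of the second from $\bar P_2^n$ is at most $Cn\theta^2t_0^{2\gamma+1}\le Cc_0^2$.

This alternative has separation $\theta=c_0r'\ge c_0r_n/2$, and it is within $Cc_0+o(1)$ of a mixture of null laws. Taking $c_0$ small in terms of $\varepsilon$ completes the proof.
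\end{proof}

\vspace{.1in}
\noindent{\large\bf References}
\begin{description}
\item Abbring, J. H. and van den Berg, G. J. (2005). Social experiments and instrumental variables with duration outcomes. Tinbergen Institute Discussion Paper.

\item Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. {\it Bernoulli} {\bf 8}, 577--606.

\item Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. {\it Journal of Machine Learning Research} {\bf 20}(63), 1--17.

\item Ben Arie, A. and Gorfine, M. (2025). FLEXI-Haz: Semiparametric deep survival inference beyond proportional hazards. arXiv:2512.10570.

\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. {\it The Annals of Statistics} {\bf 45}, 615--646.

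\item Cesa-Bianchi, N. and Lugosi, G. (2006). {\it Prediction, Learning, and Games.} Cambridge University Press.

\item Deng, R., Shen, G. and Xiong, T. (2026). Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300.

\item DiRienzo, A. G. and Lagakos, S. W. (2001). Effects of model misspecification on tests of no randomized treatment effect arising from Cox's proportional hazards model. {\it Journal of the Royal Statistical Society: Series B} {\bf 63}, 745--757.

\item Ghosal, S., Meng, X. and Li, Y. (2026). Beyond consistency: Inference for the relative risk functional in deep nonparametric Cox models. arXiv:2603.23835.

\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

\item Hardy, G. H., Littlewood, J. E. and P\'olya, G. (1952). {\it Inequalities.} 2nd ed., Cambridge University Press.

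\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. {\it The Annals of Statistics} {\bf 49}, 3206--3227.

\item Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

\item Ou, W. and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

\item Ou, W., Schenkel, P. and B\"olcskei, H. (2024). Three quantization regimes for ReLU networks. arXiv:2405.01952.

\item Perry, A., Wein, A. S. and Bandeira, A. S. (2020). Statistical limits of spiked tensor models. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} {\bf 56}, 230--264.

\item Robins, J. M. and Finkelstein, D. M. (2000). Correcting for noncompliance and dependent censoring in an AIDS clinical trial with inverse probability of censoring weighted (IPCW) log-rank tests. {\it Biometrics} {\bf 56}, 779--788.

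\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. {\it Electronic Journal of Statistics} {\bf 3}, 1305--1321.

\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. {\it The Annals of Statistics} {\bf 48}, 1875--1897.

\item Su, W., Liu, K.-Y., Yin, G., Huang, J. and Zhao, X. (2024). Deep nonparametric inference for conditional hazard function. arXiv:2410.18021.

\item Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. {\it The Annals of Statistics} {\bf 50}, 1348--1375.
\end{description}

\end{document}
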